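# On the Spectral Densities of Strongly Mixing Time Series and Their Zero Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral densities of strongly mixing Gaussian sequences have been known since the work of Helson and Sarason. We study the same question for arbitrary strictly stationary sequences with finite variance. If the mixing coefficients are $O((\log n)^{-1-\epsilon})$ for some $\epsilon>0$, the possible spectral densities are exactly the even, integrable products of the squared modulus of a polynomial and a positive lower semicontinuous function. Each of them also occurs at an arbitrarily fast mixing rate. The description fails at the rate $1/\log n$, and it has a version for vector series. For scalar series with no mixing rate, we show that the zeros of positive order are finite in number and in order, and that all of them are caused by overdifferencing. This determines the Hölder continuous spectral densities of strongly mixing sequences. Two consequences for inference at zero points are discussed.

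*Key words and phrases.* Coboundary, cointegration, overdifferencing, spectral density, strong mixing, time series.

## 1. INTRODUCTION

The strong mixing condition of Rosenblatt [11] is a standard way to express weak dependence in nonparametric spectral analysis; cf. [3] [12]. Conditions on dependence are commonly imposed side by side with conditions on the spectral density function (s.d.f.). For example, Paparoditis and Politis [9] study kernel estimation at a point where the s.d.f. of a weakly dependent series vanishes, and they name overdifferencing as a source of such points. Their work raises a prior question: which zeros can a weakly dependent series have and, more generally, which s.d.f.'s?

To make this precise, let $X=\{X_t,\ t\in\mathbb Z\}$ be strictly stationary, let $\mathcal F_a^b=\sigma(X_t,\ a\le t\le b)$, and define
$$\alpha(n)=\sup\{|\Pr(G\cap H)-\Pr(G)\Pr(H)|:\ G\in\mathcal F_{-\infty}^0,\ H\in\mathcal F_n^\infty\}.$$
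If $\alpha(n)\to0$ and $EX_0^2<\infty$, then $X$ is purely nondeterministic. It therefore has an s.d.f. $f$ on $\mathbb T=\mathbb R/2\pi\mathbb Z$, with $\mathrm{Cov}(X_s,X_0)=\int e^{is\lambda}f(\lambda)d\lambda$. We write $L$ for the lag operator. In formulas involving $f$, a polynomial $P$ is evaluated at $e^{-i\lambda}$.

We distinguish two settings.

- **(A)** $\alpha(n)\to0$, with no rate. For Gaussian $X$, this holds if and only if $f=|P|^2\exp(u+\tilde v)$, where $P$ is a polynomial, $u$ and $v$ are continuous, and $\tilde v$ is the conjugate function of $v$; see [5] [8] [14].

- **(B)** $\alpha(n)=O((\log n)^{-1-\epsilon})$ for some $\epsilon>0$. This includes all polynomial and geometric rates. For Gaussian $X$, a theorem of Ibragimov shows that $f$ is then continuous; see [7] and [3, Section 6].

These results concern the angle between the linear past and the linear future, as does the recent description of interlaced mixing in [16]. For a non-Gaussian series, $\alpha(n)$ controls only bounded functions. The example of Herrndorf [6] shows that variances may then say little about the law of partial sums. With only two moments, we know of no earlier restriction on $f$ in either setting beyond Szegő's condition $\int\log f>-\infty$.

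We show that in setting (B) the possible s.d.f.'s are precisely the even, integrable functions
$$f=|P|^2g,\qquad P\ \text{a polynomial},\quad g>0\ \text{lower semicontinuous}.\tag{1.1}$$
Poles and jumps are therefore allowed, but zeros are severely restricted. Much of this restriction survives in setting (A). There, every zero of positive order comes from a representation $X_t=P(L)Y_t+c$, and the degree of $P$ is bounded in terms of the mixing coefficients and the largest atom of $X_0$.

Section 2 treats setting (A) and applies the results to overdifferencing. Section 3 treats setting (B), for scalar and vector series, and derives a limit to super-efficiency. The proofs are collected in Section 4.

## 2. STRONG MIXING WITHOUT A RATE

**2.1. Structural Results.** For a stationary sequence $U$, let $S_n^U(\lambda)=\sum_{t=1}^ne^{-i\lambda t}U_t$. Call $\lambda$ a *degenerate frequency* of $U$ if $\{S_n^U(\lambda)-c_n\}$ is tight for some constants $c_n$. The first theorem needs no moments.

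**Theorem 2.1.** *Let $X$ be real, strictly stationary and strongly mixing. Assume that $p_*=\max_x\Pr(X_0=x)<1$. Then there are a real polynomial $P$ of degree $q\ge0$ with all roots on the unit circle, a constant $c$, and a real strictly stationary sequence $Y$, such that the following hold.*

1. *$X_t=P(L)Y_t+c$.*
2. *$Y_t$ is measurable with respect to both $\mathcal F_{-\infty}^t$ and $\mathcal F_{t+q}^\infty$. In particular, $Y$ mixes at least as fast as $X$.*
3. *$Y$ has no degenerate frequency, and those of $X$ are the solutions of $P(e^{-i\lambda})=0$.*
4. *If $q\ge1$, then $\alpha(\lceil q/2\rceil)\ge2(1-p_*)/9$.*

The sequence $Y$ may have infinite variance even when $X$ does not. Nevertheless, the quotient $f/|P|^2$ cannot be too small.

**Theorem 2.2.** *Assume in addition that $EX_0^2<\infty$, and let $g=f/|P|^2$. For every $\epsilon>0$ there is a constant $C_\epsilon$ such that, for all intervals $I\subset\mathbb T$,*
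$$\int_I\frac{d\lambda}{g(\lambda)}\le C_\epsilon|I|^{1-\epsilon}.$$

Say that a continuous $f\ge0$ is of *finite type* if it has finitely many zeros, and near each zero $\lambda_0$ it satisfies $f(\lambda)\ge c|\lambda-\lambda_0|^N$ for some $c,N>0$.

**Corollary 2.1.**

(i) *Under the assumptions of Theorem 2.2, suppose that $f(\lambda)=O(|\lambda-\lambda_0|^\gamma)$ for some $\gamma>0$. Then $e^{-i\lambda_0}$ is a root of $P$ of multiplicity at least $\gamma/2$. Hence there are at most $q$ such points, and their orders $\gamma$ add up to at most $2q$.*

(ii) *An even, nonnegative, Hölder continuous function $f\not\equiv0$ is the s.d.f. of a strictly stationary, strongly mixing sequence if and only if it is of finite type.*

**2.2. An Application.** Suppose that $X_t=Z_t-Z_{t-1}$ and $EX_t=0$. In [9] it is proposed to test the stationarity of $Z$ by testing $f(0)=0$.

Let $X$ be strongly mixing with a Hölder continuous s.d.f., and let $f(0)=0$. Corollary 2.1 gives $P(1)=0$. Hence $X_t=V_t-V_{t-1}$ with $V$ stationary and strongly mixing; the constant in Theorem 2.1 vanishes by the ergodic theorem. So $Z$ is stationary up to a level that does not depend on $t$. The same reasoning at other frequencies shows that every zero of $f$ is due to seasonal overdifferencing.

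This is so even when the zero has fractional order. Suppose that $f(\lambda)\sim c|\lambda|^{2\delta}$ at the origin, with $0<\delta<1/2$. Then the variance of $X_1+\dots+X_n$ grows like $n^{1-2\delta}$, yet these sums are tight. Consequently, the standardized mean of a strongly mixing series with such negative memory always tends to zero in probability.

## 3. STRONG MIXING WITH A LOGARITHMIC RATE

**3.1. Characterization: scalar case.** The following is the main result.

**Theorem 3.1.** *Let $f\ge0$ be even and integrable on $\mathbb T$, with $\int f>0$. The following are equivalent.*

(i) *$f$ is the s.d.f. of a strictly stationary sequence satisfying (B).*

(ii) *For every sequence of positive numbers $a_n$, $f$ is the s.d.f. of a strictly stationary sequence with $\alpha(n)\le a_n$ for all $n\ge1$.*

(iii) *$f=|P|^2g$ a.e., where $P\neq0$ is a real polynomial with all roots on the unit circle, and $g:\mathbb T\to(0,\infty]$ is lower semicontinuous.*

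(iv) *$f$ is a.e. the sum of a series of nonnegative trigonometric polynomials.*

*Under (i), the polynomial in (iii) can be taken to be that of Theorem 2.1.*

Thus all mixing rates from $(\log n)^{-1-\epsilon}$ onward allow the same s.d.f.'s. A continuous $f$ belongs to this class if and only if it is of finite type.

Semicontinuity is a separate restriction. Let $K$ be a symmetric, closed, nowhere dense set of positive measure. Then $2-\mathbf 1_K$ occurs at every mixing rate, whereas $1+\mathbf 1_K$ never occurs under (B).

The exponent in (B) cannot be improved.

**Theorem 3.2.** *There is a stationary Gaussian sequence with $\alpha(n)=O(1/\log n)$ whose s.d.f. is continuous and has infinitely many zeros.*

This example also shows that $\epsilon$ cannot be dropped from Theorem 2.2. We do not obtain a full description in setting (A) of the s.d.f.'s that are not Hölder continuous.

**3.2. Characterization: general case.** For an $\mathbb R^d$-valued series, $f$ is a matrix function. Inequalities between matrices refer to nonnegative definiteness.

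**Theorem 3.3.** *Let $f\ge0$ be an integrable $d\times d$ matrix function with $f(-\lambda)=\overline{f(\lambda)}$. Then statements (i), (ii) and (iv) of Theorem 3.1 are equivalent, where the sequences are $\mathbb R^d$-valued and the trigonometric polynomials are matrix-valued.*

*Suppose that $X$ is as in (i) and that $\det f$ is not a.e. zero. Then $X_t=P(L)Y_t+c$, where $P$ is a $d\times d$ polynomial matrix whose determinant has all roots on the unit circle. The sequence $Y$ is $\mathbb C^d$-valued and strictly stationary, and it satisfies (B). No $\beta^*Y$ with $\beta\ne0$ has a degenerate frequency, and $f\ge c_0PP^*$ a.e. for some $c_0>0$.*

The second part is a counterpart of the Granger representation [4] that assumes no linear model. One polynomial matrix accounts for all losses of rank of $f$, at all frequencies and of all orders.

**3.3. An Application.** Estimators can converge unusually fast at a zero of $f$ [9]. Theorem 3.1 limits this effect.

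Let $X$ be scalar, nonconstant and square integrable, and let it satisfy (B). Let $\mu\le q$ be the largest multiplicity of a root of $P$, with $\mu=0$ if $q=0$. For a small $c>0$, the set $\{f<cn^{-2\mu}\}$ has measure at most $\pi/n$. Since $|\sum_1^na_te^{it\lambda}|^2\le n\sum|a_t|^2$, this set carries at most half of the squared $L^2$ norm of $\sum_1^n a_te^{it\lambda}$. Hence
$$\mathrm{Var}\Big(\sum_{t=1}^na_tX_t\Big)\ge\pi c\,n^{-2\mu}\sum_{t=1}^n|a_t|^2 .$$
So no linear unbiased estimator of the mean has variance of smaller order than $n^{-2\mu-1}$. Likewise, no nonnegative definite quadratic form of unit trace has expectation of smaller order than $n^{-2\mu}$. Up to normalization, this covers tapered periodograms smoothed by a nonnegative kernel. Part 4 of Theorem 2.1 bounds $\mu$ explicitly.

## 4. PROOFS

All $\sigma$-fields are completed. A strongly mixing sequence has trivial tail $\sigma$-fields and is mixing in the ergodic sense; see [3, Section 2.5]. The letters $c$ and $C$ also denote positive constants that may change from line to line.

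The first lemma is a version of Schmidt's theorem on tight cocycles [15]; see also [1] [2]. We prove it because we need the two measurability properties.

**Lemma 4.1.** *Let $U$ be complex, strictly stationary and strongly mixing. Let $\lambda$ be a degenerate frequency of $U$, and put $z=e^{i\lambda}$. Then $U_t=V_t-zV_{t-1}+c$, where $(U,V)$ is stationary and $V_t$ is measurable with respect to both $\sigma(U_s,s\le t)$ and $\sigma(U_s,s>t)$.*

*Proof.* Put $\omega=(U_s)_{s\le0}$, $\mathcal G_m=\sigma(U_s,s\le-m)$ and $A_n=\sum_{j=0}^{n-1}z^jU_{-j}$. The law of $A_n$ is that of $z^nS_n^U(\lambda)$. Hence, for suitable constants $c_n$, the pair $(\omega,A_n-c_n)$ converges in law along a subsequence to some $(\omega,\zeta)$. Let $V_0$ be the conditional median of $\zeta$ given $\omega$, taking the smallest median in each real coordinate. Define $V_t$ by shifting.

Fix $m$ and a bounded continuous function $h$. For $n>m$, the variable $h(A_n-c_n-A_m)$ is $\mathcal G_m$-measurable. Testing against bounded continuous functions of $\omega$ shows that it converges weakly in $L^2$, along the subsequence, to $E[h(\zeta-A_m)\mid\omega]$. So the conditional law of $\zeta-A_m$ is $\mathcal G_m$-measurable, and so is its median $V_0-A_m$.

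Apply this fact also at time $-1$. It follows that $V_0-zV_{-1}-U_0$ is $\mathcal G_m$-measurable for every $m$, and hence constant.

The same argument for the reversed sequence $U_{-t}$, at frequency $-\lambda$, gives a sequence $\check V$. Put $V_t'=-\bar z\check V_{-t-1}$. Then $V_t'$ is measurable with respect to $\sigma(U_s,s>t)$, and $V_t'-zV_{t-1}'-U_t$ is constant.

Now $\Delta=V-V'$ satisfies $\Delta_t=z\Delta_{t-1}+\text{const}$. If $\Delta'$ is an independent copy of $\Delta$, then $|\Delta_t-\Delta_t'|$ does not depend on $t$. The product of two mixing systems is ergodic, so this modulus is a constant. The constant is zero, because two i.i.d. variables are arbitrarily close with positive probability. Hence $V-V'$ is constant. $\square$

**Lemma 4.2.** *Let a random vector $W$ be measurable with respect to both $\mathcal F_{-\infty}^s$ and $\mathcal F_{s+n}^\infty$. If $\alpha(n)<2/9$, then $W$ has an atom of mass at least $1-3\alpha(n)/2$.*

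*Proof.* Each $G\in\sigma(W)$ satisfies $\Pr(G)(1-\Pr(G))\le\alpha(n)$. So no such event has probability in $[1/3,2/3]$. This forces an atom of mass $p>2/3$, and then $1-p\le\alpha(n)/p$. $\square$

**Proof of Theorem 2.1:** We use the following identity repeatedly. If $U_t=Q(L)V_t+c$ with $\deg Q=k$, then
$$S_n^U(\lambda)=Q(e^{-i\lambda})S_n^V(\lambda)+\rho_n+\text{const},\qquad|\rho_n|\le C\sum_{j=0}^{k-1}(|V_{-j}|+|V_{n-j}|).\tag{4.1}$$
In particular, $\{\rho_n\}$ is tight.

Start from $Y=X$ and $P=1$. Suppose that the current $Y$ has a degenerate frequency $\lambda$, and apply Lemma 4.1.

If $z=\pm1$, replace $Y$ by $\mathrm{Re}\,V$ and multiply $P(L)$ by $1-zL$. Otherwise, $-\lambda$ is also degenerate for the real sequence $Y$. By (4.1), it is degenerate for $V$ as well. Apply Lemma 4.1 to $V$ at $-\lambda$, take the real part of the resulting sequence as the new $Y$, and multiply $P(L)$ by $(1-zL)(1-\bar zL)$. Each step preserves Parts 1 and 2.

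At any stage with $q\ge1$, put $m=\lfloor q/2\rfloor$. Suppose that $\alpha(q-m)<2/9$, since otherwise Part 4 is clear. Lemma 4.2 applies with $n=q-m$ to each of $(Y_0,\dots,Y_m)$ and $(Y_{m+1},\dots,Y_{2m+1})$. These two vectors determine $X_q$, so $1-p_*\le3\alpha(q-m)$. This proves Part 4.

Since $\alpha(n)\to0$, Part 4 forces the procedure to stop. Part 3 then follows from (4.1). $\square$

The remaining proofs use the doubling of blocks, as in Ibragimov's work on maximal correlation [7]. We replace the variance by a bounded measure of spread, which $\alpha(n)$ does control. Fix an integer $r\ge3$. For $y\ge0$, $x\in\mathbb C$ and a complex random variable $\xi$, define
$$\Phi(y)=\frac{y}{(1+y^{r-1})^{1/(r-1)}},\qquad F(x)=\Phi(|x|^2),\qquad D(\xi)=EF(\xi-\xi'),$$
where $\xi'$ is an independent copy of $\xi$. The functional $D$ is invariant under shifts and rotations. A frequency $\lambda$ is nondegenerate for $U$ if and only if
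$$\text{there is }\delta>0\text{ such that }\sup_nD(S_n^U(\lambda)/R)>\delta\ \text{ for all }R>0.\tag{4.2}$$

**Lemma 4.3.** *With constants depending only on $r$, the following hold.*

(a) *$D(t\xi)$ is continuous and nondecreasing in $t\ge0$, and $D(t\xi)\ge t^2D(\xi)$ for $0\le t\le1$. Also $D(\xi)\le2\,\mathrm{Var}\,\xi$ and $|D(\xi+\rho)-D(\xi)|\le CE\min(1,|\rho|)$.*

(b) *Let $\xi$ and $\zeta$ be measurable with respect to two $\sigma$-fields whose mixing coefficient is at most $a$. Then $|D(\xi+\zeta)-D(\xi+\zeta^\circ)|\le Ca$, where $\zeta^\circ$ is a copy of $\zeta$ independent of $\xi$.*

(c) *If $\xi$ and $\zeta$ are independent, then $D(\xi+\zeta)\ge D(\xi)/2$ and $D(\xi+\zeta)\ge D(\xi)+D(\zeta)-CD(\xi)D(\zeta)$.*

(d) *If moreover $\zeta$ has the law of a rotation of $\xi$, then $D((\xi+\zeta)/\sqrt2)\ge D(\xi)-CD(\xi)^r$.*

*Proof.* Put $m(x)=\min(|x|^2,1)$, so that $m/2\le F\le m$. Part (a) holds because $\Phi$ increases, $\Phi(y)/y$ decreases, and $F$ is bounded and Lipschitz.

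For (b), note that $1-F$ and all its derivatives are integrable on $\mathbb R^2$. Hence $D(\xi)=1-\int|\varphi_\xi|^2\psi$ for a fixed $\psi\in L^1$, where $\varphi_\xi$ is the characteristic function. The covariance inequality for bounded variables gives $|\varphi_{\xi+\zeta}-\varphi_\xi\varphi_\zeta|\le16a$, and (b) follows.

The first claim in (c) follows from $F(x+y)+F(x-y)\ge F(x)$ and the symmetry of $\zeta-\zeta'$. For the other claims we show that
$$\big|\tfrac12F(x+y)+\tfrac12F(x-y)-F(x)-F(y)\big|\le C\{m(x)m(y)^{r-1}+m(y)m(x)^{r-1}\}.\tag{4.3}$$
Assume $|y|\le|x|$. The case $|y|\ge1$ is trivial, so let $|y|<1$. By the parallelogram law, we may replace $F$ by $H(x)=F(x)-|x|^2$. The Hessian of $H$ is bounded by $Cm(x)^{r-1}$, and $|H(y)|\le C|y|^{2r}$. Taylor's formula now gives (4.3). Taking expectations proves (c).

For (d), observe that $2\Phi(y/2)-\Phi(y)\ge c\min(y,1)^r$. Indeed, the left side is positive for $y>0$, is asymptotic to a positive multiple of $y^r$ at zero, and tends to one at infinity. Put $M_j=E\,m(\xi-\xi')^j$. Then (4.3) gives
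$$D((\xi+\zeta)/\sqrt2)\ge D(\xi)+cM_r-CM_1M_{r-1}.$$
We have $M_{r-1}\le M_r^{(r-1)/r}$. By Young's inequality, the right side is therefore at least $D(\xi)-CM_1^r$. Finally, $M_1\le2D(\xi)$. $\square$

Parts (a) and (b) allow us to cut a sum at a gap. Let $U$ be stationary with mixing coefficients at most $\alpha(n)$. Let $\xi$ be measurable with respect to $\sigma(U_t,t\le s)$, and $\zeta$ with respect to $\sigma(U_t,t>s+k)$. Let $\rho=\sum_{t=s+1}^{s+k}b_tU_t$ with $|b_t|\le1$. Then
$$\Big|D\Big(\frac{\xi+\rho+\zeta}R\Big)-D\Big(\frac{\xi+\zeta^\circ}R\Big)\Big|\le e(k,R):=C\Big\{\alpha(k)+E\min\Big(1,\frac1R\sum_{t=1}^k|U_t|\Big)\Big\}.\tag{4.4}$$
The error $e(k,R)$ is nonincreasing in $R$.

**Lemma 4.4.** *Let $U$ be strictly stationary and strongly mixing, let $\lambda_0$ be nondegenerate, and let $0<\epsilon<1$. There are $\eta,c>0$ and $m_0$ with the following property. Suppose that $m\ge m_0$ and that $b_1,\dots,b_m$ satisfy*
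$$1/2\le|b_t|\le1,\qquad|b_{t+1}-e^{-i\lambda_0}b_t|\le\eta.\tag{4.5}$$
*Let $W=W_-+\sum_1^mb_tU_t+W_+$, where $W_-$ is measurable with respect to $\sigma(U_t,t\le0)$, and $W_+$ with respect to $\sigma(U_t,t>m)$. Then $\mathrm{Var}\,W\ge cm^{1-\epsilon}$.*

*Proof.* Take $\delta$ from (4.2), and put $\kappa=2^\epsilon-1$. Choose $0<v<\delta/8$ with $16Cv<\kappa/2$, where $C$ is the constant in Lemma 4.3(c). Choose $k$, and then $R$, so that $e(k,R)\le\kappa v/16$. Choose $\ell_0$ with $D(S^U_{\ell_0}(\lambda_0)/R)>\delta$.

Put $\ell_{j+1}=2\ell_j+k$ and $R_j=R\,2^{j(1-\epsilon)/2}$. We claim that, for small $\eta$ and all weights satisfying (4.5),
$$D\Big(R_j^{-1}\sum_{t=1}^{\ell_j}b_tU_t\Big)\ge v\qquad(j\ge0).$$
For $j=0$, we have $|b_t-b_1e^{-i\lambda_0(t-1)}|\le\ell_0\eta$. By Lemma 4.3(a), the left side is then at least $\delta/4-o(1)$ as $\eta\to0$.

For the induction step, split a sum of length $\ell_{j+1}$ into two blocks of length $\ell_j$ and a gap of length $k$. Let $\xi$ and $\zeta$ be the two block sums divided by $R_{j+1}$. Then $D(\xi),D(\zeta)\ge2^{\epsilon-1}v$. If one of these is at least $4v$, then $D(\xi+\zeta^\circ)\ge2v$. Otherwise,
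$$D(\xi+\zeta^\circ)\ge2^\epsilon v-16Cv^2\ge(1+\kappa/2)v.$$
In both cases (4.4) completes the step.

Now take the largest $j$ with $\ell_j+2k\le m$. Cut $W$ at a gap of length $k$ on each side of a block of length $\ell_j$. Two applications of (4.4) and Lemma 4.3(c) give $D(W/R_j)\ge v/8$. Thus $\mathrm{Var}\,W\ge vR_j^2/16$. Since $m\le C2^j$, the lemma follows. $\square$

**Proof of Theorem 2.2:** We may assume $\epsilon<1$. Fix $\lambda_0$ and apply Lemma 4.4 to $Y$. By compactness, it suffices to treat short intervals $I$ whose center $\lambda_1$ is within $\eta/2$ of $\lambda_0$.

Let $\psi\not\equiv0$ be smooth and supported in $I$, away from the zeros of $P$. Put
$$b_t=\int\psi(\lambda)e^{-it\lambda}d\lambda,\qquad a_t=\int\frac{\psi(\lambda)}{P(e^{-i\lambda})}e^{-it\lambda}d\lambda,\qquad W=\sum_ta_tX_t .$$
Then $\mathrm{Var}\,W=4\pi^2\int|\psi|^2g$. Substitute $X_t=P(L)Y_t+c$ in the terms with $1\le t\le m+q$. This shows that $W$ has the form required in Lemma 4.4, with $U=Y$ and weights $b_t$.

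Let $M=\max_t|b_t|$, so that $M\ge|\int\psi|$. After a shift of the time index, we may assume $|b_1|=M$. The function $t\mapsto e^{it\lambda_1}b_t$ has exponential type at most $|I|/2$. By Bernstein's inequality, it is bounded by $2M$ on $\mathbb R$, and its derivative is bounded by $|I|M$. Hence, if $I$ is short enough, the weights $b_t/M$ satisfy (4.5) with $m=\lfloor1/(2|I|)\rfloor$. Lemma 4.4 yields
$$\Big|\int\psi\Big|^2\le C|I|^{1-\epsilon}\int|\psi|^2g.$$

Let $K$ be a compact subset of the interior of $I$ that avoids the zeros of $P$, and let $\tau>0$. The function $g$ is integrable near $K$. By bounded approximation, the inequality therefore extends to $\psi=\mathbf 1_K/(g+\tau)$. This gives $\int_K(g+\tau)^{-1}\le C|I|^{1-\epsilon}$. Let $\tau\to0$, and let $K$ increase. $\square$

**Proof of Corollary 2.1:** For (i), let $k\ge0$ be the multiplicity of $e^{-i\lambda_0}$ as a root of $P$. Near $\lambda_0$ we have $1/g\ge c|\lambda-\lambda_0|^{2k-\gamma}$. Theorem 2.2 then forces $2k-\gamma\ge-\epsilon$ for every $\epsilon>0$.

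For necessity in (ii), let $\gamma\le1$ be a Hölder exponent of $f$. Fix $\lambda$ with $p=|P(e^{-i\lambda})|>0$. Put $\delta=(c_1p^2)^{2/\gamma}$, where $c_1$ is small. On $I=[\lambda,\lambda+\delta]$ we have $|P|\ge p/2$ and $f\le f(\lambda)+C\delta^\gamma$. Theorem 2.2 with $\epsilon=\gamma/2$ gives
$$f(\lambda)\ge cp^2\delta^{\gamma/2}-C\delta^\gamma=(cc_1-Cc_1^2)p^4.$$
So $f\ge c|P|^4$, and $f$ is of finite type.

Conversely, a function of finite type satisfies $f\ge c|Q|^2$ for some real polynomial $Q\neq0$ with all roots on the unit circle. Set $g=f/|Q|^2$ where $Q\ne0$, and $g=c$ elsewhere. Then $g$ is positive and lower semicontinuous. Now use the implication (iii)$\Rightarrow$(ii) of Theorem 3.1, whose proof below does not rely on this corollary. $\square$

For Section 3 we first extend Theorem 2.1 to vectors. Say that an $\mathbb R^d$-valued $X$ *has no relation* if no nontrivial finite linear combination of the variables $X_{i,t}$ is constant.

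**Lemma 4.5.** *Let $X$ be $\mathbb R^d$-valued, strictly stationary and strongly mixing, with no relation. Then $X_t=P(L)Y_t+c$, where $\det P$ has all roots on the unit circle. The sequence $Y$ is $\mathbb C^d$-valued and stationary, with mixing coefficients at most $\alpha(n)$. No $\beta^*Y$ with $\beta\ne0$ has a degenerate frequency.*

*Suppose also that $E|X_0|<\infty$. Then this $Y$, and the $Y$ of Theorem 2.1, satisfy, for some $\nu\ge1$,*
$$\Pr\Big(\sum_{t=1}^k|Y_t|>k^\nu\Big)=O(\alpha(k)+1/k).\tag{4.6}$$

*Proof.* We maintain a representation with two properties. Column $i$ of $P$ has degree at most $k_i$, and $Y_{i,t}$ is measurable with respect to both $\mathcal F_{-\infty}^t$ and $\mathcal F_{t+k_i}^\infty$. Initially $P$ is the identity and all $k_i=0$.

Suppose that $\beta^*Y$ has a degenerate frequency. Among the indices with $\beta_i\ne0$, choose one with the smallest $k_i$. Lemma 4.1 gives $\beta^*Y=(1-zL)V+c$. Solve this equation for $Y_i$, and take $V$ as the new $i$th coordinate.

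Column $i$ of $P$ is thereby multiplied by $(1-zL)/\bar\beta_i$. A multiple of the old column $i$ is subtracted from each other column $l$ with $\beta_l\ne0$, and such columns have $k_l\ge k_i$. So both properties are preserved if $k_i$ is increased by one.

Suppose that the procedure never stops. Then some of the $k_i$ tend to infinity, while the others stay below some $k$. Fix $N>(d-1)k$. The vector $\mathbf X=(X_1,\dots,X_N)$ is an affine function of the variables $Y_{i,t}$ with $1-k_i\le t\le N$.

If $k_i\to\infty$, this range of $t$ eventually splits into at most four blocks of length at most $k_i/2$. By Lemma 4.2, each block equals a constant with probability tending to one. So, with probability tending to one, $\mathbf X$ lies in a nonrandom affine subspace of dimension at most $(d-1)(N+k)<dN$.

Take unit normals $w$ to these subspaces, and pass to a limit $w_\infty$ along a subsequence. For an independent copy $\mathbf X'$, we obtain $w_\infty^*(\mathbf X-\mathbf X')=0$ a.s. This is a relation, which was excluded. Hence the procedure stops.

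It remains to prove (4.6). It holds for $X$ with $\nu=2$, by Markov's inequality. With a larger $\nu$, it is preserved by linear combinations and by taking real parts. So we need only pass from $U$ to $V$ when $U_t=V_t-zV_{t-1}+c$.

Put $G_k=\sum_1^k|U_t|+k|c|$. Then $|V_t-z^tV_0|\le G_k$ for $1\le t\le k$. Choose $M$ with $\Pr(|V_0|\le M)\ge1/2$. We have
$$\tfrac12\Pr(|V_0|>M+x)\le\Pr(|V_0|>M+x,\ |V_k|\le M)+\alpha(k)\le\Pr(G_k>x)+\alpha(k).$$
Take $x=k^\nu+k|c|$, and use $\sum_1^k|V_t|\le k(|V_0|+G_k)$. This gives (4.6) for $V$, with exponent $\nu+2$. $\square$

For the next two lemmas, $X$ is centered and square integrable, and satisfies (B). The pair $(P,Y)$ comes from Lemma 4.5 or from Theorem 2.1. Put $g=P^{-1}f(P^{-1})^*$.

We use Theorem 2.1 of Peligrad and Wu [10]. It applies to every real, stationary, ergodic, square integrable sequence whose conditional mean given the past tail $\sigma$-field is zero. It states that, for a.e. $\lambda$, $S_n(\lambda)/\sqrt n$ converges in law to a complex normal variable, and that the second absolute moments converge as well. Hence $|S_n(\lambda)|^2/n$ is uniformly integrable for a.e. $\lambda$.

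Apply this to each coordinate of $X$, and use the Fejér–Lebesgue theorem. We obtain a set $\Lambda$ of full measure on which $\det P\ne0$, the sequence $|S_n^X(\lambda)|^2/n$ is uniformly integrable, and
$$n^{-1}\mathrm{Var}\big(\beta^*P^{-1}S_n^X(\lambda)\big)\to2\pi\beta^*g(\lambda)\beta\quad\text{for all }\beta.\tag{4.7}$$

The key step is that spread observed at one finite length persists, almost undiminished, in the spectral density.

**Lemma 4.6.** *Let $0<\kappa<1$. There is $v_*>0$ such that for each $v\in(0,v_*]$ there are $R_*$ and $\ell_*$ with the following property. If $\lambda\in\Lambda$, $|\beta|=1$, $\ell\ge1$, $R\ge R_*$ and $D(\beta^*S_\ell^Y(\lambda)/R)\ge v$, then*
$$4\pi\beta^*g(\lambda)\beta\ge(1-\kappa)\frac{vR^2}{\ell+\ell_*}.$$
*Here $D$ is defined with a sufficiently large $r$, depending only on the $\epsilon$ in (B).*

*Proof.* Let $\gamma=\epsilon/3$, and take $r\ge3$ with $(r-1)\gamma\ge1+\gamma$. Let $\omega_j=\kappa'(1+j)^{-1-\gamma}$ for $j\geq0$, with $\kappa'$ chosen so that $\sum\omega_j=\kappa$. For an integer $k\ge3$, put $R_*=k^{\nu+1}$ and
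$$v_j=\frac v{(1+j)^\gamma}\prod_{i<j}(1-\omega_i),\qquad R_j=R\,2^{j/2}(1+j)^{\gamma/2},\qquad k_j=\lfloor k\,2^{j/(2\nu+2)}\rfloor .$$
Let $\ell_0=\ell$ and $\ell_{j+1}=2\ell_j+k_j$. Then $\ell_j\le2^j(\ell+\ell_*)$, where $\ell_*=\sum_ik_i2^{-i-1}<\infty$.

Use (4.4) with $U=\beta^*Y$, bounding $|U_t|$ by $|Y_t|$ in the error. Since $R_j\ge k_j^{\nu+1}$, condition (B) and (4.6) give
$$e(k_j,R_j)\le C(\log k_j)^{-1-3\gamma}\le C(\log k)^{-\gamma}(1+j)^{-1-2\gamma}.\tag{4.8}$$
Choose $v_*$ so small that $Cv_j^{r-1}\le\omega_j/2$ for all $j$, where $C$ is the constant in Lemma 4.3(d). Given $v$, choose $k$ so large that $e(k_j,R_j)\le\omega_jv_j/2$ for all $j$. These choices do not depend on $\lambda$, $\beta$, $\ell$ or $R$.

Write $T_j=\beta^*S_{\ell_j}^Y(\lambda)$. We claim that $D(T_j/R_j)\ge v_j$ for all $j$. This holds for $j=0$. If it holds for $j$, choose $R'\ge R_j$ with $D(T_j/R')=v_j$.

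The sum $T_{j+1}$ consists of $T_j$, a gap of length $k_j$, and a block distributed as a rotation of $T_j$. Lemma 4.3(d) and (4.4) give
$$D\big(T_{j+1}/(\sqrt2R')\big)\ge v_j-Cv_j^r-e(k_j,R_j)\ge(1-\omega_j)v_j.$$
By monotonicity, the same bound holds with $R_j$ in place of $R'$. Lemma 4.3(a) with $t^2=\{(1+j)/(2+j)\}^\gamma$ now proves the claim for $j+1$.

By (4.1), $T_j$ differs from $\beta^*P^{-1}S_{\ell_j}^X(\lambda)$ by a constant and by a bounded number of terms in $Y$. After division by $R_j$, these change $D$ by at most a constant multiple of the right side of (4.8). That quantity is $o(v_j)$. Hence
$$2\,\mathrm{Var}\big(\beta^*P^{-1}S_{\ell_j}^X(\lambda)\big)\ge(1-o(1))v_jR_j^2\ge(1-o(1))(1-\kappa)vR^22^j.$$
Divide by $\ell_j$ and use (4.7). $\square$

**Lemma 4.7.** *On $\Lambda$, the matrix $g$ is bounded below by $c_0$ times the identity, for some $c_0>0$. Moreover, $(\lambda,\beta)\mapsto\beta^*g(\lambda)\beta$ is lower semicontinuous on $\Lambda\times\{|\beta|=1\}$.*

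*Proof.* For fixed $\ell$ and $R$, the quantity $D(\beta^*S_\ell^Y(\lambda)/R)$ is continuous in $(\lambda,\beta)$.

Fix any $\lambda_0\in\mathbb T$ and any unit vector $\beta_0$. Take $\delta$ from (4.2) for $\beta_0^*Y$. Use Lemma 4.6 with $\kappa=1/2$, $v=\min(\delta,v_*)$ and $R=R_*$. For some $\ell$, its hypothesis holds with strict inequality at $(\lambda_0,\beta_0)$, and hence throughout a neighborhood. So $\beta^*g(\lambda)\beta$ has a positive lower bound in that neighborhood, for $\lambda\in\Lambda$. Compactness gives the first assertion.

Now let $\lambda_0\in\Lambda$ and $0<\kappa<1$, and put $\sigma^2=2\pi\beta_0^*g(\lambda_0)\beta_0>0$. Use (4.1), (4.7), uniform integrability, and the fact that $F(x)/|x|^2\to1$ as $x\to0$. For all small $\tau>0$, these give
$$\liminf_nD\big(\tau\beta_0^*S_n^Y(\lambda_0)/\sqrt n\big)>v:=2(1-\kappa)\sigma^2\tau^2.$$
Fix $\tau$ so that also $v\le v_*$. Then fix $n$ so large that this strict inequality holds at $n$, that $\sqrt n/\tau\ge R_*$, and that $n/(n+\ell_*)\ge1-\kappa$.

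Lemma 4.6 with $\ell=n$ and $R=\sqrt n/\tau$ applies throughout a neighborhood of $(\lambda_0,\beta_0)$. There it gives $2\pi\beta^*g(\lambda)\beta\ge(1-\kappa)^3\sigma^2$ for $\lambda\in\Lambda$. Since $\kappa$ is arbitrary, the second assertion follows. $\square$

**Lemma 4.8.** *A Hermitian matrix function $g$ that has the two properties in Lemma 4.7, on some set $\Lambda$ of full measure, is a.e. the sum of a series of nonnegative definite trigonometric polynomials.*

*Proof.* Let $0<\kappa<1$. By Lusin's theorem, $g$ is continuous on a compact set $K\subset\Lambda$ with $|\mathbb T\setminus K|<\kappa$. Each $\lambda_0\in K$ has a neighborhood $N$ such that
$$g\ge(1-\kappa)g(\lambda_0)\ \text{ on }N\cap\Lambda,\qquad g(\lambda_0)\ge(1-\kappa)g\ \text{ on }N\cap K.$$
The first inequality uses semicontinuity and the compactness of the unit sphere.

Cover $K$ by finitely many such neighborhoods $N_i$, associated with points $\lambda_i$. Take continuous functions $\phi_i\ge0$ supported in $N_i$, with $\sum\phi_i\le1$ and with equality on $K$. Put $g_1=(1-\kappa)\sum\phi_ig(\lambda_i)$. Then $g_1$ is continuous, $0\le g_1\le g$ on $\Lambda$, and $g_1\ge(1-\kappa)^2g$ on $K$.

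Let $h$ be a Hermitian trigonometric polynomial that is uniformly within $\kappa c_0/4$ of $(1-\kappa)g_1+(\kappa c_0/2)\mathrm{Id}$ in operator norm. Then $h\ge0$. Also $g-h\ge(\kappa c_0/4)\mathrm{Id}$ on $\Lambda$, and $g-h\le3\kappa g$ on $K$.

Thus $g-h$ again has both properties. Repeat the construction with $\kappa=2^{-2},2^{-3},\dots$. Almost every $\lambda$ lies in all but finitely many of the sets $K$, so the remainders tend to zero a.e. $\square$

**Proof of Theorems 3.1 and 3.3:** The implication (ii)$\Rightarrow$(i) is trivial.

*(i)$\Rightarrow$(iii), for $d=1$.* Take $P$ from Theorem 2.1. Replace $g$ by
$$g_*(\lambda)=\sup_{\delta>0}\ \inf\{g(\theta):\theta\in\Lambda,\ |\theta-\lambda|<\delta\}.$$
This function is lower semicontinuous on $\mathbb T$. By Lemma 4.7, it is at least $c_0$ and equals $g$ on $\Lambda$.

*(iii)$\Rightarrow$(iv), for $d=1$.* A positive lower semicontinuous function on $\mathbb T$ has a positive minimum. So Lemma 4.8 applies on the set where $g$ is finite.

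*(i)$\Rightarrow$(iv), for general $d$.* If $X$ has no relation, apply Lemmas 4.5, 4.7 and 4.8, and write $f=PgP^*$. This also proves the second part of Theorem 3.3, because a relation forces $\det f=0$ a.e.

Suppose instead that $p(L)X_t$ is constant for some nonzero real polynomial row vector $p$. This is equivalent to $pfp^*=0$ a.e., so we may assume that the entries of $p$ are coprime. Then $p$ is the last row of a real polynomial matrix $M$ that has a polynomial inverse.

The first $d-1$ coordinates of $M(L)X$ form a series $X'$ satisfying (B). Moreover, $X=A(L)X'+c$ for a polynomial matrix $A$. Hence $f=Af'A^*$, where $f'$ is the s.d.f. of $X'$. Induction on $d$ gives (iv).

*(iv)$\Rightarrow$(ii).* We superpose moving averages of rare large shocks, a device familiar from counterexamples such as [6].

By the matrix Fejér–Riesz theorem [13], each term of the series is $HH^*$ for a polynomial matrix $H$. Write $H=H_1+iH_2$, where $H_1$ and $H_2$ have real coefficients. Averaging $f(\lambda)$ with $\overline{f(-\lambda)}$ replaces $HH^*$ by $H_1H_1^*+H_2H_2^*$. Therefore
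$$2\pi f=\sum_{k\ge1}h_kh_k^*,$$
where the $h_k$ are real polynomial column vectors. Let $d_k\ge1$ bound the degree of $h_k$.

Let the variables $\xi_t^{(k)}$ be independent. Each equals $\pm p_k^{-1/2}$ with probability $p_k/2$ each, and zero otherwise. The series
$$X_t=\sum_kh_k(L)\xi_t^{(k)}$$
converges a.s. and in $L^2$. It is strictly stationary, with s.d.f. $f$.

Recompute $(X_t)_{t\ge n}$ with all $\xi_s^{(k)}$, $s\le0$, replaced by zero. The result is independent of $\mathcal F_{-\infty}^0$. It differs from the original with probability at most $\sum_{k:\,d_k\ge n}d_kp_k$. So $\alpha(n)$ is at most twice this sum. Choosing $p_k\in(0,1]$ with $d_kp_k\le2^{-k-1}\min_{n\le d_k}a_n$ gives $\alpha(n)\le a_n$. $\square$

**Proof of Theorem 3.2:** We use the Gaussian method of [5] [7]. Let
$$u(\lambda)=\sum_{m\ge2}\frac{\cos m\lambda}{m\log m},\qquad\tilde u(\lambda)=\sum_{m\ge2}\frac{\sin m\lambda}{m\log m}.$$
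Abel summation shows that $u$ is continuous away from zero and tends to $+\infty$ at zero.

The partial sums of $\sum m^{-1}\sin m\lambda$ are uniformly bounded. Hence the tail of $\tilde u$ beyond $m=N$ is $O(1/\log N)$, uniformly in $\lambda$. The sum of the terms up to $N$ has derivative $O(N)$. Taking $N\approx\delta^{-1/2}$ shows that $\tilde u$ has modulus of continuity $O(1/\log(1/\delta))$.

Put $\lambda_0=0$ and $\lambda_j=1/j$ for $j\ge1$. Define
$$w(\lambda)=\sum_{j\ge0}2^{-j}\{u(\lambda-\lambda_j)+u(\lambda+\lambda_j)\},\qquad f=e^{-w}.$$
Then $f$ is even and continuous, and it vanishes at every $\lambda_j$. The conjugate function $\tilde w$ also has modulus of continuity $O(1/\log(1/\delta))$.

Let $X$ be Gaussian with s.d.f. $f$. By [8], $\alpha(n)$ is at most the largest correlation between the linear past and the linear future at distance $n$. The outer function $h=\exp\{-(w+i\tilde w)/2\}$ satisfies $f=h^2e^{i\tilde w}$. So this correlation is at most
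$$\sup\Big\{\Big|\int e^{in\lambda}G(\lambda)e^{i\tilde w(\lambda)}d\lambda\Big|:\ G\in H^1,\ \int|G|\le1\Big\}.$$
Subtracting from $e^{i\tilde w}$ a trigonometric polynomial of degree less than $n$ does not change the integral. Jackson's approximation theorem therefore bounds the supremum by $C/\log n$. $\square$
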